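# The Rate of Majority Learning in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often the majority is wrong in sequential Bayesian learning. Lobel, Acemoglu, Dahleh and Ozdaglar showed that individuals learn at a polynomial rate when each observes his immediate predecessor, and at a logarithmic rate when each observes a random predecessor. For the majority of the first $n$ agents, we show that the ranking is reversed. In the first topology the majority errs as often as a single agent, up to a constant factor. In the second it errs with probability $\exp(-n^{\gamma+o(1)})$, even for bounded private beliefs, where individuals never learn. We determine $\gamma$, which is $1/\sqrt2$ for uniform private beliefs and $1/2$ for Gaussian signals, and we find the exact asymptotics of the logarithm of the error. For symmetric unbounded beliefs with polynomial tails, we also determine the optimal trade-off between individual and majority rates over all network topologies.

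## I. Introduction

In the sequential learning problem, agents guess a binary state one after another, each using a private signal and some earlier guesses. Lobel, Acemoglu, Dahleh and Ozdaglar [8] compared two topologies in which every agent sees a single action: the latest one (*immediate neighbor sampling*) or a uniformly chosen one (*random sampling*). They found that the error probability of agent $n$ decays much more slowly under random sampling. They attributed this to a slower inflow of new information when the same individuals are sampled repeatedly.

The error of one agent, however, does not measure the information held by the group. Suppose that the first $n$ actions are counted as votes. How likely is the vote to be wrong? The answer depends on the correlation between mistakes, about which individual rates say nothing. Our main results are the following.

- With immediate neighbor sampling, voting gains at most a constant factor over asking agent $n$.
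- With random sampling, the majority error is stretched-exponentially small. Let $m$ be the number of initial agents who must all be wrong for half of the first $n$ to be wrong in expectation. Then $m=n^{\gamma+o(1)}$ for an explicit $\gamma\in(0,1)$, and
$$P(\text{the majority is wrong})=P(\text{the first } m \text{ agents are all wrong})^{1/e+o(1)}.$$
- Suppose private beliefs are symmetric and unbounded, with polynomial tails of exponent $K$. Some topology has individual error $O(n^{-\alpha})$ and majority error $\exp(-\Omega(n^\nu))$ if and only if $\min\{K-1,1\}\,\alpha+\nu\le1$.

The reversal has a simple cause. An agent with a reliable neighbor almost never uses his own signal. A wrong action is corrected with probability of order $1/n$ under immediate neighbor sampling, so one mistake can carry half of the population. Under random sampling, neighbors are less reliable and this probability is of order $1/\log n$. The topology with the slower individuals therefore admits far more new information.

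Earlier work on speed concerns individual errors [8], [9], the public belief under full observation [7], and the expected number of mistakes [10]. Çelen and Kariv [6] study immediate neighbor sampling, and Smith and Sørensen [13] connect random sampling with urn processes. Closest to our trade-off is the theorem of Brandl, Huang and Jain [4] that, for $K\ge2$, no disclosure policy makes the expected number of mistakes finite. We use their observation that well-informed agents reveal little, and turn it into a finite-$n$ inequality with matching constructions for every $K>1$.

On the probabilistic side, Addario-Berry, Devroye, Lugosi and Velona [2] use the majority to recover the root bit of a random recursive tree with a constant flip probability. Schweinsberg [11] and Bertoin [3] obtain Luria–Delbrück fluctuations for percolation on that tree with deletion probability of order $1/\log n$. The Laplace exponent of the same law produces our constant $1/e$, but limit laws do not reach the rare events studied here. To our knowledge, the majority rates and the trade-off are new.

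Section II describes the model and Section III treats the two topologies. Section IV considers general networks, Section V works out the example of [8], and Section VI concludes.

## II. Model

The state $\theta\in\{0,1\}$ is uniform. Agent $n$ has a private belief $p_n\in(0,1)$, the probability of state 1 given his signal. Given $\theta$, these beliefs are independent with a continuous distribution function $G_\theta$. With $H=G_0+G_1$, Bayes' rule gives $dG_1=r\,dH$ and $dG_0=(1-r)\,dH$.

Agent $n$ also sees the identities and actions of a set $B(n)\subseteq\{1,\dots,n-1\}$. These sets are independent of one another, of the state and of the signals, and their laws form the *topology*. The agent's action $x_n$ is the state he finds more likely. Ties have probability zero, so equilibrium play is almost surely unique. Immediate neighbor sampling has $B(n)=\{n-1\}$. In random sampling, $B(n)$ is a uniform singleton.

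Let $\varepsilon_n=P(x_n\ne\theta)$. Let $W_n$ and $R_n=n-W_n$ count the wrong and right actions among the first $n$. The *majority error* is $P(W_n\ge n/2)$.

Except in Proposition 3, signals are symmetric: $G_0(r)=1-G_1(1-r)$. Then $H(1/2)=1$ and $0<G_1(1/2)<G_0(1/2)<1$. Put
$$\beta=\inf\{r:H(r)>0\}<\tfrac12,\qquad \Psi(r)=\int_0^rH(x)\,dx .$$
Private beliefs are *unbounded* if $\beta=0$ and *bounded* otherwise.

Fix the state, and consider an agent who observes only agent $k$. Let $f_k$ be the probability that he departs from $x_k$ when $x_k$ is wrong, and $g_k$ the probability that he does so when it is right. Put $h_k=f_k+g_k$. The following lemma is standard (cf. [1], [6], [8], [10]).

**Lemma 1:** Suppose that the actions an agent observes leave probability $r\le1/2$ on state $j$. He then chooses $j$ with probability $G_0(r)$ if $\theta=j$, and with probability $G_1(r)$ otherwise. His conditional error is
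$$r(1-G_0(r))+(1-r)G_1(r)=r-\Psi(r).\tag{1}$$
In the two sampling topologies, $f_n=G_0(\varepsilon_n)$, $g_n=G_1(\varepsilon_n)$ and
$$\varepsilon_{n+1}=\varepsilon_n-\eta_n\Psi(\varepsilon_n),\tag{2}$$
where $\eta_n=1$ for immediate neighbor sampling and $\eta_n=1/n$ for random sampling.

*Proof:* By symmetry take $j=0$. The agent chooses 0 when his private belief is below $r$. Eq. (1) follows from $rH(r)-G_1(r)=\int_0^r(r-x)\,dH(x)=\Psi(r)$. By symmetry, an observer of agent $k$ has $r=\varepsilon_k$. This gives Eq. (2) for immediate neighbors. For random sampling it gives $n\varepsilon_{n+1}=\sum_{k\le n}(\varepsilon_k-\Psi(\varepsilon_k))$, and Eq. (2) follows by taking differences. ■

## III. Rate of Convergence

The rates depend on the tail of the private beliefs through one number.

**Definition 1:** Let $T(r)=\int_r^{1/2}dx/\Psi(x)$. The private beliefs have *index* $c\in(0,\infty)$ if $H(r)T(r)\to c$ as $r\downarrow\beta$. They have *polynomial tails of exponent* $K>1$ if $H(r)\sim A(r-\beta)^{K-1}$ for some $A>0$.

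For $\beta=0$, polynomial tails give $G_0(r)=\Theta(r^{K-1})$ and $G_1(r)=\Theta(r^K)$, a two-sided form of the condition in [8]. For any $\beta$, integration shows that they have index $c=K/(K-1)$.

Gaussian signals have index 1. Indeed, if the log-likelihood ratio has variance $s^2$, the Gaussian tail estimate gives $rH'/H\sim v(r):=s^{-2}\log(1/r)$. Hence $(rH/v)'\sim H$, so $\Psi\sim rH/v\sim H^2/H'$ and $T\sim1/H$.

**Lemma 2:** Suppose the private beliefs have index $c$. In both topologies, $\varepsilon_n\downarrow\beta$ and $f_n\sim(1-\beta)h_n$. Moreover, $h_n\sim c/n$ under immediate neighbor sampling and $h_n\sim c/\log n$ under random sampling.

*Proof:* For $\beta<r\le1/2$ we have $0<\Psi(r)<r-\beta$. Since $\sum\eta_n=\infty$, Eq. (2) shows that $\varepsilon_n$ stays above $\beta$ and decreases to it. Thus $h_n=H(\varepsilon_n)\to0$ and $f_n/h_n\to1-\beta$. As $\Psi$ is convex and increasing,
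$$(1-\eta_nh_n)\Psi(\varepsilon_n)\le\Psi(\varepsilon_{n+1})\le\Psi(\varepsilon_n).$$
Therefore $T(\varepsilon_{n+1})-T(\varepsilon_n)\sim\eta_n$. Sum over $n$ and apply Definition 1. ■

Below, $C$ denotes a positive constant independent of $n$, whose value may change between occurrences.

**Proposition 1:** Suppose the private beliefs have an index and agents sample immediate neighbors. For every $y\in(0,1)$,
$$P(W_n\ge yn)=\Theta(\varepsilon_n).$$
In particular, the majority error is $\Theta(n^{-1/(K-1)})$ for unbounded beliefs with polynomial tails, and it does not vanish for bounded beliefs.

*Proof:* Fix $\delta\in(0,1)$ and let $k=\lfloor\delta n\rfloor$. Since $f_j=O(1/j)$, agents $k,\dots,n$ are all wrong with probability $\varepsilon_k\prod_{j=k}^{n-1}(1-f_j)\ge\varepsilon_k/C$. Taking $\delta=1-y$ proves the lower bound.

The same estimate shows that $\varepsilon_k\le C\varepsilon_n$. Take $\delta=y/2$. If $W_n\ge yn$, then at least $yn/2$ of the agents $k+1,\dots,n$ are wrong. By Markov's inequality, this has probability at most $2\varepsilon_k/y=O(\varepsilon_n)$. ■

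**Proposition 2:** Suppose the private beliefs have index $c$ and agents use random sampling. Fix $y\in(\beta,1)$, and let $m$ be the least $k\ge1$ with $E[W_n\mid W_k=k]\ge yn$. Then
$$\frac{\log m}{\log n}\to\gamma:=\Big(\frac{y-\beta}{1-\beta}\Big)^{1/c}$$
and
$$\log P(W_n\ge yn)\sim\frac1e\log P(W_m=m)\sim-\frac{(1-\beta)c}{e}\,\frac{m}{\log m}.$$

*Proof:* We locate $m$ with a linear martingale. We then compute the Laplace transform of $R_n$ from a nonlinear version of that martingale, whose coefficients follow a differential equation in the limit.

Condition on the state. Let $u_k=\mathbf 1\{x_k=\theta\}$, and put
$$S_k=\sum_{j\le k}\big[f_j+(1-h_j)u_j\big],\qquad \rho_k=\frac{S_k}{k},\qquad \bar f_k=\frac1k\sum_{j\le k}f_j .$$
Given $u_1,\dots,u_k$, agent $k+1$ is right with probability $\rho_k$. Beyond this, we use only that $\varepsilon_1>0$, $f_k<1$, $h_k\le1$, and
$$\varepsilon_k\to\beta,\qquad h_k\sim c/\log k,\qquad f_k\sim(1-\beta)h_k.\tag{3}$$
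In particular, $\bar f_k\sim f_k$ and
$$\log P(R_k=0)=\log\varepsilon_1+\sum_{j<k}\log(1-\bar f_j)\sim-kf_k.\tag{4}$$

*Step 1: the size of $m$.* Set $w_n=0$ and define backwards
$$t_k=\frac1n+(1-h_k)w_k,\qquad w_{k-1}=w_k+\frac{t_k}{k-1}.$$
The solution is given by
$$\omega_k:=kw_k=\frac1n\sum_{j=k}^{n-1}\ \prod_{i=k+1}^{j}\Big(1-\frac{h_i}{i}\Big).$$
Hence $\omega_k\le1-k/n$ and $t_k\le1/k$. The process
$$R_k/n+w_kS_k+\sum_{j=k+1}^nw_jf_j$$
has increments $t_k(u_k-\rho_{k-1})$, so it is a martingale ending at $R_n/n$. It follows that
$$\mu_k:=E[R_n/n\mid R_k=0]=\omega_k\bar f_k+\sum_{j=k+1}^nw_jf_j,\qquad 0\le\mu_{k-1}-\mu_k\le\frac1k.\tag{5}$$

Suppose $\log k/\log n\to s\in(0,1)$. By Eq. (3), the products defining $\omega_k$ tend to $s^c$ uniformly for $n/\log n\le j<n$, so $\omega_k\to s^c$. Taking the expectation of the martingale gives
$$\mu_k=\frac{ER_n-ER_k}{n}-\omega_k(1-\varepsilon_{k+1}-\bar f_k)\to(1-\beta)(1-s^c).$$
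The sequence $\mu_k$ is monotone, and $m$ is the first $k$ with $\mu_k\le1-y$. Thus $\log m/\log n\to\gamma$. Also $|\mu_m-(1-y)|\le1/m$, and $\omega_{\lceil xm\rceil}\to\gamma^c$ for every fixed $x>0$.

*Step 2: a nonlinear recursion.* Fix $\xi>0$ and let $\lambda=\xi m/\omega_m=\Theta(m)$. Set $\sigma_n=0$ and
$$\tau_k=\frac\lambda n+(1-h_k)\sigma_k,\qquad v_k=1-e^{-\tau_k},\qquad\sigma_{k-1}=\sigma_k+\frac{v_k}{k-1}.$$
The differences $d_k=k(\lambda w_k-\sigma_k)$ satisfy $d_n=0$ and
$$d_{k-1}=(1-h_k/k)\,d_k+\tau_k-v_k .$$
Since $0\le\tau_k-v_k\le\tau_k^2/2$, we obtain first $d_k\ge0$, then $\tau_k\le\lambda t_k\le\lambda/k$, and finally
$$0\le\lambda w_k-\sigma_k\le\frac{\lambda^2}{2k^2}.\tag{6}$$

Interpolate $\sigma_k$ linearly as a function of $x=k/m$. On compact subsets of $(0,\infty)$, these functions are uniformly bounded and uniformly Lipschitz, and $\tau_k-\sigma_k\to0$ uniformly. By the Arzelà–Ascoli theorem they have subsequential limits, and every limit solves
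$$x\,\sigma'(x)=-(1-e^{-\sigma(x)}).$$
Thus $x(e^{\sigma(x)}-1)$ is constant. Eq. (6) gives $\sigma(x)=\xi/x+O(x^{-2})$ as $x\to\infty$, so the constant is $\xi$. Therefore $\sigma_{\lceil xm\rceil}\to\log(1+\xi/x)$.

Let $\Lambda=\sum_{j\le n}\sigma_jf_j$. By Eq. (5) and dominated convergence,
$$\frac{\Lambda-\lambda\mu_m}{mf_m}\to\int_0^1\log\Big(1+\frac\xi x\Big)dx-\xi+\int_1^\infty\Big[\log\Big(1+\frac\xi x\Big)-\frac\xi x\Big]dx=-\xi\log\xi.\tag{7}$$
For $j\le m$, domination follows from $\sigma_j\le C+\log(m/j)$ and $f_j/f_m\le C\sqrt{m/j}$. For $j>m$, it follows from Eq. (6) and $f_j\le Cf_m$.

*Step 3: the Laplace transform.* We claim that
$$\log Ee^{-\lambda R_n/n}=-\Lambda+o(mf_m).\tag{8}$$
Define
$$Z_k=\exp\Big(-\frac{\lambda R_k}{n}-\sigma_kS_k-\sum_{j=k+1}^n\sigma_jf_j\Big).$$
Then $Z_n=e^{-\lambda R_n/n}$, $Z_1\le e^{-\Lambda}$, and $Z_k/Z_{k-1}=\exp(v_k\rho_{k-1}-\tau_ku_k)$. This ratio has conditional mean $(1-v_k\rho_{k-1})e^{v_k\rho_{k-1}}\le1$. Hence $EZ_n\le e^{-\Lambda}$.

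For the reverse bound, fix $\delta>0$ and let $l=\lceil\delta m\rceil$. Constants may now depend on $\delta$. Since $\sigma_k$ decreases in $k$, we have $Z_l\ge e^{-\Lambda}$ on $\{R_l=0\}$. Let $Q$ be the law under which $R_l=0$ and, for $k>l$,
$$Q(u_k=1\mid u_1,\dots,u_{k-1})=\frac{\rho_{k-1}e^{-\tau_k}}{1-v_k\rho_{k-1}}\le\rho_{k-1}.$$
For $k>l$, the numbers $v_k\le1-e^{-\lambda/l}$ are bounded away from 1. A change of measure and Jensen's inequality give
$$E\Big[\frac{Z_n}{Z_l}\,\Big|\,R_l=0\Big]=E_Q\prod_{k=l+1}^n(1-v_k\rho_{k-1})e^{v_k\rho_{k-1}}\ge\exp\Big(-C\sum_{k=l+1}^nv_k^2\,E_Q\rho_{k-1}^2\Big).\tag{9}$$
The increment $\rho_k-\rho_{k-1}=[f_k+(1-h_k)u_k-\rho_{k-1}]/k$ has absolute value at most $1/k$. Its conditional mean under $Q$ is at most $f_k/k$. So $\rho_k\ge0$ is bounded above by $\bar f_l+\sum_{j=l+1}^kf_j/j$ plus a centered martingale of variance at most $1/l$. Consequently,
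$$E_Q\rho_k^2\le Cf_m^2\big(1+\log(k/l)\big)^2+2/l.$$
As $v_k\le\lambda/k$, the sum in Eq. (9) is $O(mf_m^2+1)=o(mf_m)$. Together with Eq. (4), this yields $\log EZ_n\ge-\Lambda-(\delta+o(1))mf_m$. Since $\delta$ is arbitrary, Eq. (8) follows.

*Step 4: inversion.* We finish with the Gärtner–Ellis tilting argument. Put $N=mf_m\to\infty$ and $X=(1-y-R_n/n)/(\omega_mf_m)$, so that $\{W_n\ge yn\}=\{X\ge0\}$. Since $\lambda|\mu_m-(1-y)|=O(1)$, Eqs. (7) and (8) give
$$N^{-1}\log Ee^{\xi NX}\to\xi\log\xi\qquad\text{for every }\xi>0.\tag{10}$$
Markov's inequality with $\xi=1/e$ gives $\log P(X\ge0)\le-(1/e+o(1))N$.

Now take $\xi>1/e$ and tilt the law by $e^{\xi NX}$. Eq. (10) at points on either side of $\xi$, with Markov's inequality, shows that $X\to1+\log\xi>0$ in probability under the tilted law. Undoing the tilt,
$$\log P(X\ge0)\ge N\big[\xi\log\xi-\xi(1+\log\xi)-o(1)\big]=-(\xi+o(1))N.$$
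Letting $\xi\downarrow1/e$ gives $\log P(X\ge0)\sim-mf_m/e$. Eqs. (3) and (4) complete the proof. ■

For the majority, $\gamma=2^{-(K-1)/K}$ with unbounded polynomial tails, and $\gamma=1/2$ with Gaussian signals of any precision. Since $\beta<1/2$, the proposition also covers bounded beliefs. In that case every agent errs with probability greater than $\beta$, yet the majority learns.

The reversal does not depend on symmetry, although the exponent does.

**Proposition 3:** Drop symmetry, and suppose that $G_1(r)\sim A_0r^K$ and $1-G_0(1-r)\sim A_1r^K$ as $r\downarrow0$, with $A_0,A_1>0$ and $K>1$. Let $c=K/(K-1)$, let $z$ be the unique positive solution of $A_0(c+1/z)=A_1z^{K-1}(c+z)$, and put
$$c_*=\frac{c\,(c+\min\{z,1/z\})}{c+1}.$$
The majority error is $\Theta(n^{-1/(K-1)})$ under immediate neighbor sampling. Under random sampling it is $\exp(-n^{\gamma+o(1)})$, where $\gamma=2^{-1/c_*}$.

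*Proof:* Let $a_n,b_n>0$ be the errors of agent $n$ in states 0 and 1. With unbounded beliefs, errors vanish whenever $\max B(n)\to\infty$ in probability [1, Theorem 2]. So $a_n,b_n\to0$.

An observer of agent $n$ overturns action 1 when his private belief is below $a_n/(1+a_n-b_n)$. He overturns action 0 when it is above $1-b_n/(1+b_n-a_n)$. Integration by parts gives $G_0(r)\sim cA_0r^{K-1}$ and $1-G_1(1-r)\sim cA_1r^{K-1}$. In state 0 we thus have $f_n\sim cA_0a_n^{K-1}$ and $g_n\sim A_1b_n^K$, and state 1 is analogous. As in Lemma 1,
$$a_{n+1}-a_n\approx\eta_n(A_1b_n^K-cA_0a_n^K),\qquad b_{n+1}-b_n\approx\eta_n(A_0a_n^K-cA_1b_n^K),\tag{11}$$
where $\approx$ means equality after multiplying each term on the right by its own factor $1+o(1)$.

For immediate neighbors, adding these relations and using $c>1$ gives $\varepsilon_n-\varepsilon_{n+1}=\Theta(\varepsilon_n^K)$. Hence $\varepsilon_n=\Theta(n^{-1/(K-1)})$ and $f_n=O(1/n)$ in both states. The proof of Proposition 1 then applies.

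For random sampling, $a_{n+1}\ge a_n(1-Ca_n^{K-1}/n)$. Since $a_n\to0$, this implies $a_n\ge n^{-o(1)}$ and $\sum a_n^{K-1}/n=\infty$. Likewise $b_n\ge n^{-o(1)}$. The relative increments of both sequences therefore vanish, and $z_n=b_n/a_n$ satisfies
$$\log\frac{z_{n+1}}{z_n}\approx\frac{a_n^{K-1}}{n}\Big[cA_0+\frac{A_0}{z_n}-cA_1z_n^{K-1}-A_1z_n^K\Big].$$
Outside any fixed neighborhood of $z$, these steps eventually point toward $z$ and have size at least $a_n^{K-1}/(Cn)$. The steps vanish and these lower bounds are not summable, so $z_n\to z$.

The equation for $z$ gives $cA_0-A_1z^K=A_0(c^2-1)/(c+z)$. Eq. (11) then yields $a_n^{1-K}\sim A_0(c+1)(\log n)/(c+z)$. So Eq. (3) holds conditionally on each state with $\beta=0$, and with $c$ replaced by $c(c+z)/(c+1)$ in state 0 and by $c(c+1/z)/(c+1)$ in state 1. Apply the proof of Proposition 2 in each state. The smaller exponent dominates. ■

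## IV. General Networks

We now show that individual accuracy limits collective accuracy in every topology. In this section, private beliefs are symmetric and unbounded, with polynomial tails of exponent $K$. Put $\kappa=\min\{K-1,1\}$.

**Proposition 4:** There is a constant $C$, depending only on the signals, such that for every topology and every estimate $\hat\theta$ based on $x_1,\dots,x_n$,
$$P(\hat\theta\ne\theta)\ge\frac14\exp\Big(-C\sum_{k\le n}\varepsilon_k^{\kappa}\Big).$$

*Proof:* Let $P_j$ be the law of $(B(k),x_k)_{k\le n}$ in state $j$. Let $r_k\le1/2$ be the probability that agent $k$ assigns to the less likely state before seeing his signal. Write $D$ for relative entropy, and $d(p\|q)$ for its value on Bernoulli laws. By the chain rule and Lemma 1, conditioning on what agent $k$ observes,
$$\tfrac12\big[D(P_0\|P_1)+D(P_1\|P_0)\big]=\sum_{k\le n}E\,I(r_k),$$
where
$$I(r)=(1-r)\,d\big(G_1(r)\|G_0(r)\big)+r\,d\big(G_0(r)\|G_1(r)\big).$$
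Since $G_1(r)\le G_0(r)\le G_0(1/2)<1$ and $G_0(r)/G_1(r)\le C/r$,
$$I(r)\le-\log(1-G_0(r))+rG_0(r)\log(C/r)\le Cr^{K-1}\le Cr^\kappa.$$
Eq. (1) gives $\varepsilon_k\ge(1-G_0(1/2))\,Er_k$. By Jensen's inequality, $E\,I(r_k)\le C\varepsilon_k^\kappa$. The result follows from the Bretagnolle–Huber inequality [5], which states that $P_0(\hat\theta=1)+P_1(\hat\theta=0)\ge\frac12e^{-D(P_0\|P_1)}$. ■

Taking $\hat\theta=x_n$ shows that no topology has $\varepsilon_n=o(n^{-1/\kappa})$, since the bound would then give $\varepsilon_n\ge n^{-o(1)}$. Thus, for $K\le2$, no network improves on the order of the individual error under immediate neighbor sampling. For $K\ge2$, the same choice gives $\sum\varepsilon_n=\infty$, the conclusion of [4] in our setting.

**Proposition 5:** Let $\alpha>0$ and $0<\nu<1$. There is a topology with
$$\varepsilon_n=O(n^{-\alpha})\qquad\text{and}\qquad P(W_n\ge n/2)=\exp(-\Omega(n^\nu))$$
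if and only if $\kappa\alpha+\nu\le1$. For $K\le2$, it can be chosen deterministic, with one observation per agent.

*Proof:* If $\kappa\alpha+\nu>1$, then $\sum_{k\le n}\varepsilon_k^\kappa=o(n^\nu)$, and Proposition 4 rules out the majority rate. It remains to attain $\alpha=(1-\nu)/\kappa$.

Suppose $K\le2$, and let $s=\nu/(1-\nu)$. Divide the agents into consecutive generations of sizes $N_j=2^{\lfloor s\log_2j\rfloor}$. Each member of generation $j$ is observed by exactly $N_{j+1}/N_j$ members of generation $j+1$, who observe nobody else. Every line of ancestors is a copy of immediate neighbor sampling, whose parameters we denote by $\varepsilon_j'$ and $h_j'$. Agent $n$ belongs to generation $J=\Theta(n^{1-\nu})$, so his error is $\varepsilon'_J=\Theta(n^{-(1-\nu)/(K-1)})$.

Condition on the state and on generation $i=\lceil j/8\rceil$. The fraction of wrong actions in generation $j$ is then an average of $N_i$ independent variables in $[0,1]$, one for each ancestor. By Lemma 2, each has mean at most
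$$\varepsilon_j'+\prod_{k=i}^{j-1}(1-h_k')\to8^{-K/(K-1)}<\tfrac18 .$$
By Hoeffding's inequality, for large $j$ this fraction reaches $1/4$ with probability at most $e^{-N_i/32}$.

Choose $\delta>0$ so that, for large $n$, generation $J$ and the generations before $\delta J$ together hold at most $n/4$ agents. If $W_n\ge n/2$, then some generation $j\in[\delta J,J)$ has a wrong fraction of at least $1/4$. This has probability at most $J\exp(-\Omega(J^s))=\exp(-\Omega(n^\nu))$.

Suppose $K>2$. We use agents who act on their signals alone, as in [12], [1] and [9]. Let $B(k)$ be empty with probability $\pi_k=k^{\nu-1}$, and the entire past otherwise. Suppose that $x_1,\dots,x_{k-1}$ leave probability $r\le1/2$ on state $j$. Agent $k$ chooses $j$ with probability $q_0$ if $\theta=j$ and $q_1$ otherwise, where
$$q_i=\pi_kG_i(1/2)+(1-\pi_k)G_i(r).$$
The ratio $G_1/G_0$ is nondecreasing, so $q_1\le\zeta q_0$ with $\zeta=G_1(1/2)/G_0(1/2)<1$. Hence, after every history,
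$$\sqrt{q_0q_1}+\sqrt{(1-q_0)(1-q_1)}\le1-\tfrac12(\sqrt{q_0}-\sqrt{q_1})^2\le1-\pi_k/C .$$
By induction, the sum of $\sqrt{P(x\mid\theta=0)P(x\mid\theta=1)}$ over action histories $x$ of length $k-1$ is $\exp(-\Omega(k^\nu))$. This sum bounds the error of agent $k$ when he sees the entire past. So $\varepsilon_n=O(n^{\nu-1})$.

If $W_n\ge n/2$, then among the agents in $(n/4,n]$, either one who sees the entire past errs, or at least $n/4$ see nothing. The first event has probability $\exp(-\Omega(n^\nu))$. The second has probability at most $2^n(n/4)^{(\nu-1)n/4}$, which is smaller than $e^{-n}$ for large $n$. ■

## V. An Example

**Example 1.** Take the signals of [8], for which $G_0(r)=2r-r^2$ and $G_1(r)=r^2$. Here $H(r)=2r$, $\Psi(r)=r^2$ and $K=c=2$. The rates are as follows.

| Topology | Error of agent $n$ | Majority error |
|---|---|---|
| Immediate neighbor sampling | $\sim1/n$ | $\Theta(1/n)$ |
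| Random sampling | $\sim1/\log n$ | $\exp\big(-(C_*+o(1))\,n^{1/\sqrt2}/\log n\big)$ |
| Generations (Proposition 5) | $\Theta(n^{\nu-1})$ | $\exp(-\Theta(n^\nu))$ |

We compute $C_*$. Under random sampling, Eq. (2) reads $1/\varepsilon_{n+1}-1/\varepsilon_n=1/(n-\varepsilon_n)$, with $\varepsilon_1=1/4$. So $1/\varepsilon_n=\log n+L+o(1)$ for a constant $L$, numerically about $5.02$. For $j>m$, the recursion for $\rho_k$ gives
$$P(x_j\ne\theta\mid W_m=m)=\varepsilon_j+(1-\bar f_m-\varepsilon_{m+1})\prod_{i=m+1}^{j-1}\Big(1-\frac{2\varepsilon_i}{i}\Big).$$
Since $\varepsilon_{i+1}/\varepsilon_i=1-\varepsilon_i/i$, the product equals $(\varepsilon_j/\varepsilon_m)^2(1+O(1/m))$. Also $\bar f_m\sim2\varepsilon_m$ and $\frac1n\sum_{j\le n}\varepsilon_j^2=\varepsilon_n^2(1+2\varepsilon_n+o(\varepsilon_n))$. Averaging over $j$ and using $|\mu_m-1/2|\le1/m$, we get
$$\frac12=\varepsilon_n+\frac{\varepsilon_n^2}{\varepsilon_m^2}\,(1-3\varepsilon_m+2\varepsilon_n)+o(\varepsilon_n).$$
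Thus $1/\varepsilon_m=1/(\sqrt2\,\varepsilon_n)+\tfrac32-\sqrt2+o(1)$, which determines $m$ up to a factor $1+o(1)$. Proposition 2 now gives
$$C_*=2\sqrt2\,\exp\Big(\tfrac12-\sqrt2-\big(1-\tfrac1{\sqrt2}\big)L\Big)\approx0.26 .$$

Neither sampling topology dominates the other. Random sampling is nevertheless inefficient: for $1/\sqrt2<\nu<1$, the third row improves on the second in both columns.

## VI. Conclusion

The two topologies of [8] are ranked in opposite ways by the accuracy of an individual and the accuracy of a vote. Immediate neighbor sampling produces accurate agents whose mistakes come in long runs. Random sampling produces less accurate agents whose majority is wrong with stretched-exponentially small probability. For symmetric unbounded beliefs with polynomial tails, this conflict is present in every network, and the boundary of the attainable rates is the line $\kappa\alpha+\nu=1$.

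For $K>2$, our construction on this line lets most agents observe the entire past. We have not determined whether neighborhoods of bounded size suffice in that range.
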